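\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{pf}{\noindent{\sc Proof }}{\hfill$\Box$\par\medskip}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\MMAm}{\mbox{\rm MMA$^-$}}
\newcommand{\MMAo}{\mbox{\rm MMA$^\circ$}}
\newcommand{\six}{\mbox{\rm (6$^\circ$)}}

\title{A Note on Ignoring the Occur-Check}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drabent proved that Colmerauer's unification algorithm, which has no occur-check, is sound for every WNSTO input. This means an input for which the occur-check never succeeds in some run of the Martelli-Montanari algorithm. We replace this hypothesis by a necessary and sufficient one. Let the latter algorithm ignore a successful occur-check and continue. Soundness holds iff some run halts after ignoring at most $n-1$ occur-checks, where $n\geq1$ is the number of distinct non-variable subterms of the input. With unrestricted arities, the bound is optimal for every $n$. Under the same hypothesis, all fair runs of two naive algorithms, which have no protection against cyclic terms, halt with a correct result. The new hypothesis is decidable in polynomial time, whereas we show that WNSTO is NP-complete.
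\end{abstract}

\section{Introduction}

Prolog systems bind a variable to a term without testing whether the term contains the variable. They may therefore report success, or loop, on atoms that have no unifier. To rely on the logical reading of a program one needs to know on which inputs this cannot happen.

The classical answer is NSTO (not subject to occur-check) \cite{DFT91}: no run of the nondeterministic Martelli-Montanari algorithm (MMA) meets a successful occur-check. It underlies the mode-based criteria of Chadha and Plaisted \cite{CP94} and of Apt and Pellegrini \cite{AP94}. Drabent \cite{Dra21a,Dra22} observed that one such run is enough, and called this property WNSTO. His main theorem says that \MMAm, Colmerauer's algorithm without the occur-check \cite{Col82}, is sound for every WNSTO input. For an algorithm that substitutes naively, an earlier report \cite[Theorem 7]{Dra21b} proves under WNSTO that the runs which terminate are correct.

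WNSTO is not necessary for soundness. For $\{X\doteq f(X),\,X\doteq g(X)\}$ every run of MMA stops on the occur-check, yet \MMAm\ correctly fails. Had MMA disregarded the occur-check once, it would have found the clash of $f$ and $g$. This suggests defining the \emph{degree} of an input as the least number of successful occur-checks that a run has to ignore in order to halt. WNSTO means degree $0$.

We prove that \MMAm\ is sound exactly for the inputs of degree at most $n-1$, where $n\geq1$ is the number of distinct non-variable subterms (Theorem \ref{th.main}). This holds although an ignored occur-check may create new subterms and eliminates no variable. The value $n-1$ is attained for every $n$, using arities that grow with $n$. No bound depending only on the number of variables exists.

We then strengthen the conclusion. \MMAm\ is designed to terminate on cyclic terms. We consider two algorithms that are not: MMA with the occur-check ignored, and the dereferencing algorithm of traditional Prolog implementations. Under the same hypothesis all their fair runs terminate and are correct (Theorem \ref{th.fair}). Fairness cannot be dropped, even for WNSTO inputs.

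Finally, the weaker hypothesis is also easier to test, unless $\mathrm{P}=\mathrm{NP}$. It is decidable in polynomial time, while WNSTO is NP-complete, as is having degree at most $k$ for any fixed $k$ (Theorem \ref{th.np}). The closest earlier results concern a different question, whether \emph{some} run meets a successful occur-check. That problem was shown NP-hard by Apt, van Emde Boas and Welling \cite{AEW94}, and NP-complete by Krysta and Pacholski \cite{KP99}.

\subsection*{Preliminaries}

Our notation follows \cite{Apt97,Dra21a}. Constants and predicate symbols count as function symbols, and each symbol has a fixed arity. Equation sets are finite. By $n(E)$ we denote the number of distinct non-variable terms occurring in an equation set $E$, as sides of equations or as their subterms.

A step of MMA selects an equation from the current set and performs the corresponding action.
\begin{center}
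\begin{tabular}{l p{.43\textwidth} p{.38\textwidth}}
(1) & $f(s_1,\ldots,s_m)\doteq f(t_1,\ldots,t_m)$ & replace by $s_1\doteq t_1,\ldots,s_m\doteq t_m$\\
(2) & $f(\ldots)\doteq g(\ldots)$, $f\neq g$ & fail\\
(3) & $X\doteq X$ & delete\\
(4) & $t\doteq X$, $t$ not a variable & replace by $X\doteq t$\\
(5) & $X\doteq t$, $X\notin\Var(t)$, $X$ occurs in another equation & apply $\{X/t\}$ to the other equations\\
(6) & $X\doteq t$, $X\in\Var(t)$, $X\neq t$ & fail
\end{tabular}
\end{center}
A \emph{run} is a maximal sequence of steps. Every run of MMA is finite, and it fails iff the input is not unifiable \cite[Chapter 2]{Apt97}. A set $E$ is \emph{WNSTO} if some run on $E$ does not perform (6).

An equation to which (6) applies is called \emph{cyclic}. An equation $X\doteq t$ is \emph{solved} in a set if $X$ occurs in the set only once. No action applies to an equation iff it is solved, and a set of solved equations is unifiable.

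Algorithm \MMAm\ consists of (1)--(4), of (5) restricted to the case where $t$ is a variable, and of one more action. Given $X\doteq t$ and $X\doteq u$, where $t,u$ are distinct non-variable terms and $t$ is not larger than $u$, it replaces $X\doteq u$ by $t\doteq u$.

A run on $E$, of any algorithm considered here, is \emph{correct} if it is finite and either $E$ is not unifiable and the run fails, or $E$ is unifiable and the run returns a set with the same unifiers. \MMAm\ is \emph{sound} for $E$ if all its runs on $E$ are correct.

An \emph{i-solution} of $E$ is a substitution of possibly infinite terms that makes the two sides of each equation equal. If one exists, $E$ is \emph{i-solvable}. A set is \emph{guarded} if its left sides are pairwise distinct variables and none of its right sides is a variable. We use the following facts \cite[Lemmas 7, 9, 10]{Dra22}, which go back to \cite{Col82,Cou83}.

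\begin{lemma}\label{lem.known}
All runs of \MMAm\ are finite. The non-failing actions of MMA and \MMAm\ preserve the set of i-solutions. Every set returned by \MMAm\ is i-solvable, and so is every guarded set.
\end{lemma}

The next lemma is implicit in the proof of Drabent's theorem, and we do not claim it as new.

\begin{lemma}\label{lem.sound}
\MMAm\ is sound for $E$ iff $E$ is unifiable or $E$ is not i-solvable.
\end{lemma}
\begin{pf}
If $E$ is i-solvable then no run performs (2), so each run returns a set with the same unifiers as $E$. This is correct iff $E$ is unifiable. If $E$ is not i-solvable then no run returns a set. So each run fails, which is correct.
\end{pf}

\section{Weakening WNSTO}

We first define the degree. Then we introduce a measure of progress that is not disturbed by the growth of terms, and use it to prove the main theorem. Examples showing that the bound is optimal close the section.

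\subsection{An algorithm that ignores the occur-check}

\begin{definition}
Algorithm \MMAo\ is MMA with action {\rm(6)} replaced by
\begin{center}
\six\quad $X\doteq t$, $X\in\Var(t)$, $X\neq t$: \quad apply $\{X/t\}$ to the other equations.
\end{center}
The {\bf degree} $d(E)$ is the least number of steps \six\ in a finite run of \MMAo\ on $E$. If there is no finite run then $d(E)=\infty$.
\end{definition}

Thus $E$ is WNSTO iff $d(E)=0$. A finite run of \MMAo\ ends with (2) or with a set of solved equations. Action \six\ preserves the i-solutions, because it keeps $X\doteq t$, and $X\varphi=t\varphi$ implies $u\{X/t\}\varphi=u\varphi$ for every term $u$. A unifiable set contains no cyclic equation, so on a unifiable input \MMAo\ behaves as MMA.

After (5) is applied to $X\doteq t$, this equation remains solved for the rest of the run. We then say that $X$ is \emph{eliminated}. In particular (5) is performed at most once for each variable.

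We will follow individual equations through a run. When a substitution is applied to an equation, or (4) reverses it, we regard the result as the \emph{current form} of the same equation.

\subsection{Productive steps}

For an equation set $F$, let $\approx_F$ be the least congruence on terms that contains the equations of $F$. Variables are treated here as constants, so $\approx_F$ need not be closed under substitution. Two terms are {\bf similar}, written $s\sim_F t$, if they are the same variable, or if
\[
s=f(s_1,\ldots,s_m),\quad t=f(t_1,\ldots,t_m),\quad\mbox{and } s_i\approx_F t_i \mbox{ for all } i.
\]
Similarity is an equivalence relation contained in $\approx_F$. We omit the subscript when it is clear.

A substitution $\sigma$ \emph{respects} $F$ if $X\sigma\approx_F X$ for every variable $X$. Then $u\sigma\approx u$ for each term $u$, and $u\sigma\sim u$ for each non-variable term $u$. Consequently $s\sim t$ implies $s\sigma\sim t\sigma$, and a composition of substitutions respecting $F$ respects $F$.

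A step from $F$ to $F'$ is {\bf neutral} if ${\approx_F}={\approx_{F'}}$. It \emph{decomposes} a pair $f(s_1,\ldots,s_m)\approx_F f(t_1,\ldots,t_m)$ if $\approx_{F'}$ is the least congruence containing $\approx_F$ and all the pairs $(s_i,t_i)$. Decomposing a pair of similar terms is neutral. Decomposing any other pair is called {\bf productive}.

Action (1) is a decomposition. Actions (3) and (4) are neutral. So are (5) and \six, since $X\doteq t$ belongs to both $F$ and $F'$, and hence $\{X/t\}$ respects both sets.

The two lemmas below adapt standard ideas: restricting a congruence to the subterms of the input \cite{NO80,Opp80}, and reading an infinite term off a quotient of the term graph \cite{Hue76}.

\begin{lemma}\label{lem.count}
Let $E$ be not i-solvable. Then $n(E)\geq2$, and any sequence of neutral steps and decompositions starting from $E$ contains at most $n(E)-2$ productive steps.
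\end{lemma}
\begin{pf}
Let $N$ be the set of subterms of $E$. Consider a set $F$ whose congruence is generated by some pairs from $N\times N$. Call a term \emph{anchored} if it is similar to a member of $N$. We claim that
\begin{equation}\label{eq.anchor}
\mbox{if $s\approx t$ and $s\not\sim t$ then $s$ and $t$ are anchored.}\tag{$*$}
\end{equation}
Write $s\simeq t$ if $s\sim t$, or if $s\approx t$ and both terms are anchored. This is an equivalence relation, as a term similar to an anchored one is anchored. If $s_i\simeq t_i$ for all $i$ then $s_i\approx t_i$, so $f(s_1,\ldots,s_m)\sim f(t_1,\ldots,t_m)$. Hence $\simeq$ is a congruence. It contains the generating pairs, so it contains $\approx$. This proves \eqref{eq.anchor}.

Let a productive step from $F$ to $F'$ decompose $s,t$. By \eqref{eq.anchor} there are terms $s'=f(s'_1,\ldots,s'_m)$ and $t'=f(t'_1,\ldots,t'_m)$ in $N$ with $s\sim_F s'$ and $t\sim_F t'$. Then $\approx_{F'}$ is generated by $\approx_F$ and the pairs $(s'_i,t'_i)\in N\times N$. By induction, every congruence in the sequence is generated by pairs from $N\times N$. Moreover, $s'\not\sim_F t'$ and $s'\sim_{F'}t'$.

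Now count the similarity classes of the non-variable members of $N$. Initially there are at most $n(E)$ of them. Their number never increases, and each productive step decreases it. It is never less than the number of function symbols of $E$, so it remains to show that $E$ has at least two such symbols. If $f$ were the only one, mapping every variable to the possibly infinite term $T=f(T,\ldots,T)$ would give an i-solution. If there were none, $E$ would be unifiable.
\end{pf}

\begin{lemma}\label{lem.model}
Assume that $\sigma$ respects $F$, and that $s\sigma\sim_F t\sigma$ for each equation $s\doteq t$ of $F$. Then $F$ is i-solvable.
\end{lemma}
\begin{pf}
Write $s\simeq t$ if $s\sigma\sim t\sigma$. This is an equivalence relation containing $F$. It is a congruence, since $s_i\sigma\sim t_i\sigma$ implies $s_i\sigma\approx t_i\sigma$. So it contains $\approx$. For non-variable terms $s\approx t$ we thus obtain $s\sim s\sigma\sim t\sigma\sim t$.

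Let $[u]$ denote the $\approx$-class of $u$. To each class $c$ we assign a possibly infinite term $T_c$, level by level. If $c$ contains a term $f(u_1,\ldots,u_m)$ then $T_c=f(T_{[u_1]},\ldots,T_{[u_m]})$. By the previous paragraph, the choice of this term does not matter. If $c$ consists of variables then $T_c$ is a fixed variable $Z$.

Let $X\varphi=T_{[X]}$ for $X\in\Var(F)$. By structural induction, $u\varphi=T_{[u]}$ for each subterm $u$ of $F$. Hence $\varphi$ is an i-solution of $F$.
\end{pf}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{th.main}
For an equation set $E$ with $n(E)\geq1$ the following are equivalent:
\begin{enumerate}
\item[(a)] \MMAm\ is sound for $E$,
\item[(b)] some run of \MMAo\ on $E$ is finite,
\item[(c)] $d(E)\leq n(E)-1$.
\end{enumerate}
\end{theorem}
\begin{pf}
We use Lemma \ref{lem.sound}. If $E$ is unifiable then $d(E)=0$ and all three statements hold. If $E$ is i-solvable but not unifiable, a run of \MMAo\ can neither perform (2) nor reach a set of solved equations. Then all three statements are false. It remains to prove (c) for an $E$ that is not i-solvable.

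We construct a run in phases. A phase begins by performing actions (1)--(5) as long as possible. This terminates, being an initial part of a run of MMA. Unless it fails, we obtain a set $F$ in which each equation is solved or cyclic.

We show that $F$ contains cyclic equations $X\doteq t$ and $X\doteq u$ with $t\not\sim_F u$. Suppose it does not. For each variable $X$ that is the left side of a cyclic equation, choose one such equation $X\doteq t_X$. Let $\sigma_0$ consist of the pairs $X/t_X$, and let
\[
\sigma=\sigma_0\cup\{\,Y/u\sigma_0 \mid Y\doteq u \mbox{ is solved in } F\,\}.
\]
Both substitutions respect $F$. For a solved equation $Y\doteq u$ we have $Y\sigma=u\sigma_0=u\sigma$, because no left side of a solved equation occurs in $u$. For a cyclic equation $X\doteq u$ we have $X\sigma=t_X\sim u\sim u\sigma$. By Lemma \ref{lem.model} the set $F$ is i-solvable. Then so is $E$, a contradiction.

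Now apply \six\ to $X\doteq t$. This neutral step turns $X\doteq u$ into $t\doteq u\{X/t\}$, where $u\{X/t\}\sim u\not\sim t$. Neither side is a variable. Selecting this equation results either in failure or in a productive step (1), and ends the phase.

Each step \six\ of the constructed run is thus immediately followed by a productive step or by failure. By Lemma \ref{lem.count} the run is finite and performs \six\ at most $(n(E)-2)+1$ times.
\end{pf}

Drabent's theorem (\cite[Theorem 11]{Dra22}) is the implication from $d(E)=0$ to (a). The excluded case $n(E)=0$ is trivial, as such a set is unifiable.

\begin{example}\rm
Consider the unit clause $\mathit{eq}(Z,Z)$ and the query
\[
\mathit{eq}\big(k(X,X),\,k(f(Y),g(Y))\big).
\]
Their unification is WNSTO and fails. Instantiating the query by $\{Y/X\}$ destroys WNSTO, as every run of MMA arrives, up to orientation, at $X\doteq f(X)$ and $X\doteq g(X)$. The degree becomes $1$. In contrast, the condition of Theorem \ref{th.main} holds for all instances of the query, since instantiation cannot make a set i-solvable.
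\end{example}

\subsection{Examples -- sets of high degree}

Our lower bounds use the fact that a run learns nothing from the equations it does not select.

\begin{lemma}\label{lem.idle}
Let $D\subseteq E$ and let $\varphi$ be an i-solution of $E\setminus D$. Consider an initial part of a run of \MMAo\ on $E$ in which no current form of an equation from $D$ is selected. Then this part does not fail. Moreover, $X\sigma\varphi=X\varphi$ for each variable $X$, where $\sigma$ is the composition of the substitutions applied in it.
\end{lemma}
\begin{pf}
By induction on the number of steps, each equation of the current set is satisfied by $\varphi$ or is the current form of an equation from $D$. Indeed, the selected equation is then satisfied by $\varphi$. So the action is not (2), and the equations produced by (1) or (4) are satisfied by $\varphi$. If a substitution $\{X/t\}$ is applied then $X\varphi=t\varphi$, so the value of every term under $\varphi$ is unchanged.
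\end{pf}

\begin{proposition}\label{prop.tight}
For each $n\geq1$ there is a set $E$ with $n(E)=n$ and $d(E)=n-1$.
\end{proposition}
\begin{pf}
For $n=1$ take $\{X\doteq a\}$. Let $n=m+1\geq2$ and let $J$ stand for the sequence $X_1,\ldots,X_m$. The set $E$ consists of
\[
\begin{array}{ll}
e_0\colon & X_1\doteq f(X_1,J),\\
e_i\colon & X_i\doteq f(X_{i+1},J)\qquad(1\leq i<m),\\
e_m\colon & X_m\doteq g(J).
\end{array}
\]
Clearly $n(E)=m+1$. By $e_0,\ldots,e_{m-1}$, an i-solution has to give the same value to $X_1,\ldots,X_m$, and then $e_0$ contradicts $e_m$. So $E$ is not i-solvable, and $d(E)\leq m$ by Theorem \ref{th.main}. Consider any finite run on $E$. It fails, and we show that it performs \six\ at least $m$ times.

\emph{Each non-variable subterm of the current set contains all the variables of $E$ that are not eliminated.} This holds initially, and (1), (3), (4) create no new subterms. After a substitution $\{X/t\}$ is applied, each non-variable subterm is a subterm of $t$, or is $u\{X/t\}$ for an old non-variable subterm $u$. The term $u\{X/t\}$ can lose only the variable $X$, and only when the action is (5), which eliminates $X$. This proves the invariant. It follows that (5) is never applied to an equation with a non-variable right side.

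Let $1\leq i\leq m$. We say that $e_i$ is \emph{opened} by the first step \six\ that selects an equation whose left side is the current left side of $e_i$. Until then $e_i$ has a variable on the left and a non-variable term on the right, and it is not selected. It suffices to show that each $e_i$ is opened, and that no step opens two of them.

Let $\delta=\{X_2/X_1,\ldots,X_i/X_1\}$. This substitution makes $e_0,\ldots,e_{i-1}$ identical, and $(E\setminus\{e_i\})\delta$ is guarded. So $E\setminus\{e_i\}$ is i-solvable. By Lemma \ref{lem.idle} our failing run selects $e_i$, and therefore opens it.

Suppose that one step opens $e_i$ and $e_j$, where $i<j$. Just before this step their left sides $X_i\sigma$ and $X_j\sigma$ coincide. By Lemma \ref{lem.idle}, $X_i\varphi=X_j\varphi$ for each i-solution $\varphi$ of $E\setminus\{e_i,e_j\}$. However, the set
\[
\big((E\setminus\{e_i,e_j\})\cup\{X_j\doteq g(J)\}\big)\delta
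\]
is guarded. It yields such a $\varphi$ in which $X_i\varphi$ begins with $f$ and $X_j\varphi$ begins with $g$, a contradiction.
\end{pf}

Thus the conditions $d(E)\leq k$, for $k=0,1,2,\ldots$, form a strictly increasing hierarchy of sufficient conditions for soundness, with WNSTO at the bottom.

In the example above the degree equals the number of variables. As (5) is performed at most once per variable, one might expect a similar bound for \six. There is none. (For a proof see Appendix \ref{app.one}.)

\begin{proposition}\label{prop.one}
For each $n\geq3$ there is a set $E$ of two equations in one variable such that $n(E)=n$ and $\log_3\frac{n+1}{2}\leq d(E)<\infty$.
\end{proposition}

\section{Algorithms without protection against cycles}

\MMAm\ owes its termination to comparing the sizes of terms. Traditional implementations take no such precaution, and may loop on cyclic bindings \cite{MS89}. In this section we show that, on the inputs for which \MMAm\ is sound, it is enough not to postpone any equation forever.

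\subsection{Fair runs}

Besides \MMAo\ we consider an abstraction of the usual unification routine of Prolog (cf.\ \cite[Section 2]{Ait91}). It stores bindings instead of applying them.

\begin{definition}
A state of the {\bf dereferencing algorithm} {\rm DA} consists of a set $B$ of bindings $X\doteq t$ and a multiset $P$ of pending equations. Initially $B=\emptyset$ and $P=E$. If $u$ is a variable with a binding $u\doteq t$ in $B$ then $u^B=t^B$; otherwise $u^B=u$. A step removes an equation $s\doteq t$ from $P$ and performs one of the following actions.
\begin{enumerate}
\item[(i)] If $s^B$ and $t^B$ are identical, do nothing more.
\item[(ii)] If one of them is a variable $X$ and the other is $u\neq X$, add $X\doteq u$ to $B$.
\item[(iii)] If $s^B=f(s_1,\ldots,s_m)$ and $t^B=f(t_1,\ldots,t_m)$, add $s_1\doteq t_1,\ldots,s_m\doteq t_m$ to $P$.
\item[(iv)] If they begin with different function symbols, fail.
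\end{enumerate}
When $P$ is empty, the algorithm returns $B$.
\end{definition}

For identical non-variable terms both (i) and (iii) are allowed. This covers implementations that compare addresses. Action (ii) binds an unbound variable to a non-variable term or to another unbound variable, so $u^B$ is always well defined. All the terms in a state are subterms of $E$.

By the current set of DA we mean $B\cup P$. Since $u\approx_B u^B$, actions (i) and (ii) are neutral, and (iii) decomposes the pair $s^B,t^B$. All three preserve the i-solutions.

The equations of $E$ have \emph{depth} $0$. Those added by (iii) have depth greater by one than the removed equation.

\begin{lemma}\label{lem.depth}
If $E$ is unifiable then no equation of depth greater than $n(E)$ appears in a run of {\rm DA} on $E$, and each such run is correct.
\end{lemma}
\begin{pf}
A unifier $\theta$ of $E$ unifies every current set, so the run does not fail. Consider an equation of depth $k$. Let $u_0,\ldots,u_{k-1}$ be the terms $s^B$ from the $k$ steps (iii) that led to it. They are non-variable subterms of $E$. Each $u_{i+1}\theta$ is a proper subterm of $u_i\theta$, so they are distinct and $k\leq n(E)$. The depth being bounded, only finitely many equations are ever added to $P$. So the run is finite.
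\end{pf}

In \MMAo, an equation is {\bf served} when an action other than (4) is applied to its current form, or when that form is solved. In DA, a pending equation is served when it is removed from $P$, and bindings count as served. A run is {\bf fair} if it is finite, or if each equation of each current set is served then or later. Fair runs always exist: serve the equations of the current set one after another, and repeat.

A {\bf round} is a contiguous, possibly empty, part of a run that does not fail and in which every equation of its first set is served. An infinite fair run contains infinitely many non-overlapping rounds.

\begin{lemma}\label{lem.round}
If a round of \MMAo\ or of {\rm DA} contains no productive step then its first set $F$ is i-solvable.
\end{lemma}
\begin{pf}
All the sets of the round have the same congruence. We construct a substitution $\sigma$ as required in Lemma \ref{lem.model}.

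\emph{Algorithm} \MMAo. When an equation of $F$ is first served because its current form $X\doteq u$ is solved, insert an extra step that applies $\{X/u\}$ to the other equations. This step changes nothing. Let $\sigma$ be the composition of the substitutions applied in the round, including the extra ones. Each of them respects $F$, and so does $\sigma$.

Let $s\doteq t$ be in $F$. When it is first served, its current form is $s\sigma'\doteq t\sigma'$ or the reverse, where $\sigma'$ is the composition of the substitutions applied so far. If it is served by (3), or by a non-productive step (1), then $s\sigma'\sim t\sigma'$. Otherwise its current form is $X\doteq u$, and the next substitution is $\gamma=\{X/u\}$. The terms $X\gamma=u$ and $u\gamma$ are identical if $u$ is a variable, and similar if it is not. Hence $s\sigma'\gamma\sim t\sigma'\gamma$. In both cases the remaining substitutions preserve similarity, so $s\sigma\sim t\sigma$.

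\emph{Algorithm} DA. Let $B'$ be the set of bindings at the end of the round, and put $X\sigma=X^{B'}$ for each variable $X$. Then $\sigma$ respects $F$, and $u\sigma\sim u^{B'}$ for each term $u$. Let $s\doteq t$ be in $F$. If it is a binding, or is served by (i) or (ii), then $s^{B'}=t^{B'}$. If it is served by (iii), then $s^{B'},t^{B'}$ is the decomposed pair, and these terms are similar because the step is not productive. Again $s\sigma\sim t\sigma$.
\end{pf}

\begin{theorem}\label{th.fair}
For each of the algorithms \MMAo\ and {\rm DA} the following hold.
\begin{enumerate}
\item If $E$ is not i-solvable then a run on $E$ contains at most $n(E)-2$ non-overlapping rounds.
\item All fair runs on $E$ are correct iff \MMAm\ is sound for $E$.
\end{enumerate}
\end{theorem}
\begin{pf}
1. No set of the run is i-solvable. So by Lemma \ref{lem.round} each round contains a productive step, and Lemma \ref{lem.count} applies.

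2. We use Lemma \ref{lem.sound}. If $E$ is unifiable then all runs are correct. For \MMAo\ they are runs of MMA, and for DA this is Lemma \ref{lem.depth}.

If $E$ is not i-solvable then each fair run is finite, by part 1. Suppose it returned a set. Then the empty part at its end would be a round without a productive step, contrary to Lemma \ref{lem.round}. So the run fails, which is correct.

If $E$ is i-solvable but not unifiable then no run fails, so no fair run is correct.
\end{pf}

The bound of part 1 is optimal for both algorithms. For $E=\{X\doteq f(X),\,X\doteq f^m(a)\}$ we have $n(E)=m+2$, and there is a run with $m$ consecutive rounds. Each of them uses the first equation to remove one $f$ from the second.

A unification is \emph{available} in an SLD-tree if it involves a selected atom and a standardized apart clause head with the same predicate symbol \cite{Dra21a}. Theorems \ref{th.main} and \ref{th.fair} give:

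\begin{corollary}\label{cor.programs}
Fix a program, a query and a selection rule, and choose one of \MMAm, fair \MMAo\ and fair {\rm DA}. All runs of this algorithm on the unifications available in the SLD-tree are correct iff all these unifications have finite degree.
\end{corollary}

In particular, every sufficient condition of \cite{Dra21a,Dra22} for all available unifications being WNSTO also guarantees terminating and correct unification by fair DA.

\subsection{Example -- a depth-first run}

Fairness is needed even at degree $0$. We embed the well-known looping input $X\doteq f(X)$, $Y\doteq f(Y)$, $X\doteq Y$ in the unification of
\[
A=p(X,f(X),Y,f(Y),X,k(a,a))\quad\mbox{and}\quad H=p(U,U,V,V,V,k(U,V)).
\]
It is WNSTO: starting from the last argument, MMA binds $U$ to $a$ and fails on $f(X)\doteq a$. Now let DA work depth-first, from left to right. After four arguments, $X$ dereferences to $f(X)$, and $Y,V$ dereference to $f(Y)$. The fifth argument produces $X\doteq Y$, which then reproduces itself forever.

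A depth-first implementation can be repaired by a counter.

\begin{corollary}
Let $b\geq n(E)$, and modify {\rm DA} so that it fails when an equation of depth greater than $b$ appears. If \MMAm\ is sound for $E$ then every run of the modified algorithm on $E$ is correct.
\end{corollary}
\begin{pf}
All runs are finite, as the depth is bounded. For a unifiable $E$ apply Lemma \ref{lem.depth}. Otherwise $E$ is not i-solvable, and no run returns a set, as in the proof of Theorem \ref{th.fair}.
\end{pf}

\section{Complexity of WNSTO}

Unifiability is decidable in linear time \cite{PW78}, and i-solvability in almost linear time \cite{Hue76}. So, by Lemma \ref{lem.sound}, the conditions of Theorem \ref{th.main} can be tested in polynomial time. We show that every fixed level of the hierarchy is hard. The reason is that a run may have to choose which of two mutually dependent variables to eliminate.

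Let $\psi$ be a conjunction of nonempty propositional clauses $K_1,\ldots,K_m$, in which each variable occurs at most three times. Satisfiability of such formulas is NP-complete \cite{Tov84}. We use constants $a,b$, a symbol $h$ of arity $4$, variables $C_0,\ldots,C_m$, and a variable $X_\ell$ for each literal $\ell$ over the variables of $\psi$. The complement of $\ell$ is denoted by $\bar\ell$.

The set $E_\psi$ contains $C_0\doteq a$ and $C_m\doteq b$. For each literal $\ell$, occurring in the clauses with numbers $j_1,\ldots,j_q$ ($0\leq q\leq3$), it also contains the \emph{equations of} $\ell$:
\[
\begin{array}{l}
X_\ell\doteq h(X_{\bar\ell},\,C_{j_1-1},\ldots,C_{j_q-1},\,a,\ldots,a),\\[.5ex]
X_\ell\doteq h(X_{\bar\ell},\,C_{j_1},\ldots,C_{j_q},\,a,\ldots,a).
\end{array}
\]

\begin{lemma}\label{lem.reduction}
The set $E_\psi$ is not i-solvable. If $\psi$ is satisfiable then $d(E_\psi)=0$. If $\psi$ is a conjunction of $r$ unsatisfiable formulas with pairwise disjoint sets of variables, then $d(E_\psi)\geq r$.
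\end{lemma}
\begin{pf}
The equations of any literal from $K_j$ force $C_{j-1}$ and $C_j$ to be equal. So an i-solution would equate $a$ and $b$.

Assume that an assignment satisfies $\psi$. For each true literal $\ell$ occurring in $\psi$, apply (5) to its first equation and then (1) to the second. The substitution affects only the equations of $\ell$ and $\bar\ell$, so all these steps are possible. We obtain $C_{j-1}\doteq C_j$ for every $j=1,\ldots,m$. Actions (5) and (4) now propagate $a$ from $C_0$ to $C_m$, and (2) applies to $a\doteq b$.

For the last claim we assign sorts to terms. The terms of sort $0$ are $a$, $b$ and the variables $C_j$. The terms of sort $\ell$ are $X_\ell$ and $h(u,c_1,c_2,c_3)$, where $u$ has sort $\bar\ell$ and $c_1,c_2,c_3$ have sort $0$. The two sides of each equation of $E_\psi$ have the same sort, and every action preserves this. Note that $X_\ell$ is the only variable of sort $\ell$, and that each term of sort $\ell$ contains $X_\ell$ or $X_{\bar\ell}$.

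Consider a finite, hence failing, run. Let $S$ be the set of those literals $\ell$ for which (5) or \six\ is applied to some equation with left side $X_\ell$. The equations of the other literals keep their left sides and are never selected. By Lemma \ref{lem.idle}, the set $E'$ obtained by deleting them from $E_\psi$ is not i-solvable.

Suppose that a clause $K_j$ has no literal in $S$. In $E'$ replace $C_0,\ldots,C_{j-1}$ by $a$, and $C_j,\ldots,C_m$ by $b$. For each $\ell\in S$ the equations of $\ell$ become identical. What remains is $a\doteq a$, $b\doteq b$ and a guarded set. So $E'$ is i-solvable, a contradiction.

Thus $S$ meets every clause. Hence each of the $r$ unsatisfiable formulas has a variable whose two literals $\ell,\bar\ell$ are both in $S$. Say that $X_\ell$ is substituted first. If this is done by (5) then $X_\ell$ is eliminated. The term later substituted for $X_{\bar\ell}$ cannot contain $X_\ell$, so it contains $X_{\bar\ell}$. In either case \six\ is performed with left side $X_\ell$ or $X_{\bar\ell}$. This gives $r$ distinct steps \six.
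\end{pf}

\begin{theorem}\label{th.np}
\begin{enumerate}
\item For each fixed $k\geq0$, deciding whether $d(E)\leq k$ is NP-complete. In particular, WNSTO is NP-complete.
\item For each fixed $\varepsilon>0$, it is NP-hard to distinguish $d(E)=0$ from $d(E)\geq n(E)^{1-\varepsilon}$.
\end{enumerate}
Both problems remain NP-hard for the sets over $\{a,b,h\}$ for which \MMAm\ is sound.
\end{theorem}
\begin{pf}
Membership in NP is shown in Appendix \ref{app.np}. Given a formula as above with $p\geq1$ variables, let $\psi$ be the conjunction of $r$ variable disjoint copies of it. By Lemmas \ref{lem.sound} and \ref{lem.reduction}, \MMAm\ is sound for $E_\psi$, and $d(E_\psi)$ is $0$ if the formula is satisfiable and at least $r$ otherwise.

For part 1 take $r=k+1$. For part 2 take $r=(6p)^c$, where $c\geq1/\varepsilon$ is a fixed integer. Then $n(E_\psi)\leq4pr+2\leq(6p)^{c+1}$, and so $r\geq n(E_\psi)^{c/(c+1)}\geq n(E_\psi)^{1-\varepsilon}$.
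\end{pf}

\section{Comments}

Our results concern single unifications. They carry over to programs through Corollary \ref{cor.programs}, but we have not proposed new syntactic conditions on programs. Theorem \ref{th.np} does not diminish the usefulness of the mode-based conditions of \cite{Dra21a}, where the modes tell which equations to select first. It shows that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test recognizes exactly the inputs for which a suitable order exists.

Two questions remain open. For sets in one variable, the largest finite degree lies between the logarithmic bound of Proposition \ref{prop.one} and the linear bound of Theorem \ref{th.main}, and we do not know its rate of growth. We also do not know whether deciding $d(E)\leq k$ is in NP when $k$ is part of the input.

\paragraph{Conclusions}
WNSTO is the lowest level of a strict hierarchy, obtained by counting the occur-checks that a run ignores. The union of the hierarchy is exactly the class of inputs for which \MMAm\ is sound. Such an input with $n\geq1$ distinct non-variable subterms lies at level $n-1$ or below, and this bound cannot be improved in general. On the same class, and on no other input, all fair runs of \MMAo\ and DA are correct. Membership in the class is decidable in polynomial time, while membership in each fixed level is NP-complete.

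\appendix

\section{Appendix. Proof of Proposition \ref{prop.one}}\label{app.one}

Let $m=n-2$, let $f$ have arity $m$, and let $g$ be unary. Put $t_0=f(X,\ldots,X)$ and $t_{m+1}=g(X)$. For $1\leq i\leq m$, let $t_i$ be $t_0$ with its $i$-th argument replaced by $t_{i+1}$. Take
\[
E=\{X\doteq t_0,\ X\doteq t_1\}.
\]
Then $n(E)=m+2$. The first equation forces the value of $X$ to consist of symbols $f$ only, and the second forces it to contain $g$. So $E$ is not i-solvable, and $d(E)<\infty$. Every term in a run contains $X$, hence (5) is never applicable.

For words $w$ over $\{0,\ldots,m+1\}$ define terms $\langle w\rangle$ by $\langle\epsilon\rangle=X$ and $\langle iw\rangle=t_i\{X/\langle w\rangle\}$. Note that $\langle w\rangle\{X/\langle z\rangle\}=\langle wz\rangle$. To obtain the \emph{weight} of a pair of words, delete their longest common prefix, and add the total length of the remaining words to the greatest letter in them (taken as $0$ if both are empty).

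We claim that after $k$ steps \six\ each equation is $\langle w\rangle\doteq\langle u\rangle$ for some pair $(w,u)$ of weight at most $2\cdot3^k$. The initial pairs $(\epsilon,0)$ and $(\epsilon,1)$ have weights $1$ and $2$. Actions (3) and (4) clearly preserve the bound.

Let (1) be applied to $\langle iw\rangle\doteq\langle ju\rangle$. If $i=j$, each resulting equation corresponds to $(w,u)$ or to $((i{+}1)w,(i{+}1)u)$, and the weight is unchanged. If $i\neq j$, each one corresponds to $(w,u)$, $((i{+}1)w,u)$ or $(w,(j{+}1)u)$. Here the total length drops by at least one and the greatest letter grows by at most one. So the weight does not increase.

Applying \six\ to $X\doteq\langle z\rangle$ turns any other pair $(w,u)$ into $(wz,uz)$. Its weight is at most that of $(w,u)$ plus twice that of $(\epsilon,z)$. This proves the claim.

Action (2) requires one word to begin with $m+1$ and the other with a different letter. Such a pair has weight at least $m+3$. Hence $2\cdot3^{d(E)}\geq m+3=n+1$. \hfill$\Box$

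\section{Appendix. Membership in NP}\label{app.np}

Fix $k$. If $E$ is unifiable, which can be tested in polynomial time, then $d(E)=0$. Otherwise $d(E)\leq k$ iff there is a failing run of \MMAo\ with at most $k$ steps \six. We show that such a run can be chosen to have polynomial length, and that it can be checked in polynomial time. Let $v$ be the number of variables of $E$, and let $M=2^kn(E)+v$.

\emph{Size of the sets.} Actions (1), (3), (4) create no new subterms. After a step (5) with $\gamma=\{X/t\}$, each non-variable subterm is $u\gamma$ for an old non-variable subterm $u$. (This includes the subterms of $t$, which $\gamma$ does not change.) After a step \six, each non-variable subterm is such a $u\gamma$ or is a subterm of $t$, so their number at most doubles. Thus, in any run with at most $k$ steps \six, each set has at most $M$ distinct subterms and at most $M^2$ equations. If equal subterms are shared, each step can be performed in polynomial time.

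\emph{Length of the run.} There are at most $v+k$ steps (5) and \six. Together with the final step (2), they divide the run into at most $v+k+1$ segments consisting of steps (1), (3), (4). Consider one segment, leading from $F$ to $F'$.

The \emph{cause} of an equation of $F'$ is the last step of the segment that produced it, if there is one. The cause of a step is the last earlier step of the segment that produced the selected equation, if there is one. Keep only the steps reachable from the equations of $F'$ by repeatedly passing to the cause. Along a chain of causes, read in the order of execution, (1) decreases the greater of the heights of the two sides, while (4) preserves it and does not occur twice in a row. Hence a chain has at most $2M$ steps, and at most $2M^3$ steps are kept.

An equation is not selected between its cause (or the beginning of the segment, if it has no cause) and its use. Otherwise it would have been removed and produced again. So the kept steps can be performed from $F$ in their original order, and they lead to a superset of $F'$.

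Finally, assume that a step leads from $G$ to $G'$, and that $G\subseteq H$. Then the same action can be applied to the same equation in $H$, and it leads to a superset of $G'$. Action (2) also remains applicable in a superset. We may therefore shorten all the segments simultaneously. The result is a failing run on $E$ with at most $k$ steps \six\ and at most $(v+k+1)(2M^3+1)$ steps in total. A nondeterministic algorithm can guess and perform these steps in polynomial time. \hfill$\Box$

\end{document}
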